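# Cross-Validated Bandwidths With a Random Rate of Convergence in Varying-Coefficient Cointegration

Claude

*Autonomous unpublished manuscript*

This article studies least squares cross-validation (CV) for the local constant estimator of a cointegrating coefficient that depends on two stationary covariates. With one integrated regressor, a common bandwidth, and a compactly supported kernel, the *exponent* of the selected bandwidth is random in the limit. When an explicit functional of the regressor's limiting Brownian motion is positive, the bandwidth has order $n^{-1/3}$, and its limit minimizes a Gaussian process with drift. When the functional is negative, the bandwidth falls to the threshold below which the criterion is undefined, which has order $(\ln n/n)^{1/2}$. Both outcomes have positive probability, and the bandwidth minimizing the leave-one-out squared error behaves in the same way. We assume smoothness, a nonzero leading bias, sixteen error moments, an orthogonality condition, and covariates that are independent given a latent process. These conditions cover Gaussian vector autoregressions with an endogenous integrated regressor.

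KEY WORDS: Cross-validation; Integrated time series; Largest nearest-neighbor distance; Local constant; Random rate of convergence.

## 1. INTRODUCTION

In classical kernel regression, the CV bandwidth is asymptotically a constant times a power of the sample size (Härdle and Marron 1985; Härdle, Hall, and Marron 1988). Sun and Li (2011) examined CV in the model

$$Y_t=X_t\beta(Z_t)+u_t,\qquad 1\le t\le n,\tag{1.1}$$

of Cai, Li, and Park (2009) and Xiao (2009), with $X_t$ integrated and $Z_t$ a stationary scalar. They found that the constant becomes random. The power remains deterministic: $n^{-1/2}$ for the local constant estimator and $n^{-2/5}$ for the local linear one. This article asks whether the power can be random too.

An order calculation suggests where to look. If $Z_t$ has dimension $d$, the squared error of the local constant estimator has components of order

$$h^4,\qquad \frac{h^{2-d}}{n},\qquad \frac1{n^2h^d}.\tag{1.2}$$

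The middle one arises because the covariates in a smoothing window are not exactly balanced around its center. It appears for $d=1$ in Sun and Li (2011). Phillips and Wang (2023) established its role in pointwise limit theory, and Wang and Phillips (2024) treated local polynomials. We claim no novelty for (1.2).

At $d=2$ the middle component does not depend on $h$, and it dominates throughout $n^{-1/2}\ll h\ll n^{-1/4}$. First-order theory therefore cannot locate the CV bandwidth. Neither can first-order optimality of the kind established for recurrent processes by Bandi, Corradi, and Wilhelm (2016).

Balancing the two remaining components of (1.2) gives the wrong answer, for two reasons. First, the random denominator of the estimator produces further terms of order $1/(n^2h^2)$, and the total coefficient at that order is negative with positive probability. Second, the dominant component fluctuates by $h/n$, which at $h=n^{-1/3}$ is as large as the terms being balanced.

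We account for both effects and obtain the limit law of the selected bandwidth $\hat h$ under Assumptions A1–A5 below. In particular, $-\ln\hat h/\ln n$ converges in distribution to a variable that takes each of the values $1/3$ and $1/2$ with positive probability. We know of no earlier result of this kind for a cross-validated bandwidth.

Section 2 states the assumptions and results. Section 3 verifies the assumptions for Gaussian vector autoregressions. The proofs are in two appendices.

## 2. CROSS-VALIDATION METHOD WITH TWO SMOOTHING COVARIATES

### 2.1 The CV Function and Regularity Conditions

Let $X_t$ be scalar and $Z_t\in\mathbb R^2$. The leave-one-out estimator of $\beta(Z_t)$ is

$$\hat\beta_{-t}=\frac{\sum_{s\ne t}X_sY_sK((Z_s-Z_t)/h)}{\sum_{s\ne t}X_s^2K((Z_s-Z_t)/h)}.$$

Let $M\ge0$ be a continuous weight function with compact support $\mathcal M$, and write $M_t=M(Z_t)$. The criterion of Sun and Li (2011) and the corresponding average squared error are

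$$CV(h)=\frac1{n^2}\sum_t(Y_t-X_t\hat\beta_{-t})^2M_t,\qquad ASE(h)=\frac1{n^2}\sum_tX_t^2\{\hat\beta_{-t}-\beta(Z_t)\}^2M_t.$$

Let $\mathcal N$ be a finite union of closed discs whose interior contains $\mathcal M$. The following conditions are used throughout.

**A1** The process $\{(X_t,u_t)\}$ is measurable with respect to a sigma field $\mathcal G$, given which the $Z_t$ are independent with densities $f_t$. The $f_t$ are twice continuously differentiable on $\mathcal N$. A nonrandom constant bounds them on $\mathbb R^2$ and bounds their first two derivatives on $\mathcal N$. The sequence $(u_t,f_t)$ is strictly stationary and ergodic, and $f=Ef_t$ is positive on $\mathcal N$.

**A2** $n^{-1/2}X_{[nr]}\Rightarrow B(r)$, a Brownian motion on $[0,1]$ with positive variance. Also, $Eu_t^{16}<\infty$, the function $\sigma^2(z)=E(u_t^2\mid Z_t=z)=E\{u_t^2f_t(z)\}/f(z)$ is positive on $\mathcal M$, and

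$$\sup_{z\in\mathcal N}\Big|\sum_tX_tu_tf_t(z)\Big|=o_p(n^{4/3}).\tag{2.1}$$

**A3** $K$ is an even Lipschitz probability density. The set $\{K>0\}$ is the open unit ball of a norm $|\cdot|$ and has area $\omega$.

**A4** $\beta$ is three times continuously differentiable on $\mathcal N$, and $A=\int Mf\mathcal B^2>0$, where

$$\mathcal B(z)=\int K(v)\Big\{\tfrac12v^T\nabla^2\beta(z)v+\frac{v^T\nabla\beta(z)\,v^T\nabla f(z)}{f(z)}\Big\}dv.$$

**A5** The largest bandwidth considered, $\bar h_n$, is nonrandom and satisfies $\bar h_n\to0$ and $n^{1/3}\bar h_n\to\infty$.

The simplest case of A1 has iid $Z_t$, independent of $\{(X_t,u_t)\}$. Then (2.1) says that $\sum X_tu_t=o_p(n^{4/3})$. This sum is normally $O_p(n)$, even with serial correlation and endogeneity. Section 3 gives examples with serially dependent $Z_t$, although A1 does not cover every mixing process. Assumption A3 admits the radial and product Epanechnikov kernels.

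Both criteria are defined exactly when $h$ exceeds

$$\underline h_n=\max_{t:M_t>0}\ \min_{s\ne t:X_s\ne0}|Z_s-Z_t|.$$

Let $\hat h$ and $\hat h_0$ be measurable points of $(\underline h_n,\bar h_n]$ at which $CV$ and $ASE$, respectively, are within $n^{-2}$ of their infima. If the interval is empty, set both equal to $\bar h_n$.

### 2.2 Main Results

Write $I_j=\int_0^1B^j(r)\,dr$, $\nu_0=\int K^2$, and $g_j(z)=\int K^j(v)\{v^T\nabla\beta(z)\}^2dv$. The rate is decided by the sign of

$$\Gamma=\frac{\nu_0}{I_2}\int M\sigma^2+\frac{3\nu_0I_4^2}{I_2^4}\int\frac{Mg_2}{f}-\frac{2I_6}{I_2^3}\int\frac{Mg_3}{f}.\tag{2.2}$$

Put $k_z(v)=K(v)v^T\nabla\beta(z)$ and $\Omega_z(x)=\int k_z(v)k_z(v+x)\,dv$. Let $G$ be a continuous centered Gaussian process on $(0,\infty)$, independent of $B$, with covariance

$$\Sigma(c,c')=2\iint M^2(z)\,\Omega_z(x/c)\,\Omega_z(x/c')\,dx\,dz.$$

With $f_*=\min_{\mathcal M}f$, define

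$$\Psi(c)=Ac^4+\frac{\Gamma}{c^2}+\frac{I_4}{I_2^2}G(c),\qquad \ell_n=\Big(\frac{\ln n}{\omega f_*n}\Big)^{1/2}.$$

**Theorem 2.1.** Under Assumptions A1–A5:

(i) $P(\Gamma=0)=0$ and $0<P(\Gamma<0)<1$.

(ii) Almost surely on $\{\Gamma>0\}$, $\Psi$ has a unique minimizer $c^*\in(0,\infty)$, and the conditional law of $c^*$ given $B$ has no atoms.

(iii) $\underline h_n/\ell_n\xrightarrow{p}1$, and

$$\Big(\frac{X_{[n\cdot]}}{\sqrt n},\ n^{1/3}\hat h,\ \frac{\ell_n}{\hat h}\Big)\Longrightarrow\big(B,\ c^*1\{\Gamma>0\},\ 1\{\Gamma<0\}\big).$$

In particular,

$$-\frac{\ln\hat h}{\ln n}\xrightarrow{d}\tfrac13\,1\{\Gamma>0\}+\tfrac12\,1\{\Gamma<0\}.$$

Hence no deterministic rescaling keeps $\hat h$ away from both $0$ and $\infty$ in probability. On $\{\Gamma>0\}$, the rescaled bandwidth remains random even given the regressor's path. On $\{\Gamma<0\}$, it is determined by the most isolated covariate value.

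The next theorem shows that CV is following its target in both cases.

**Theorem 2.2.** Under Assumptions A1–A5:

(i) $\hat h/\hat h_0\xrightarrow{p}1$.

(ii) If $h_n$ is any function of $\{(X_t,u_t)\}_{t\le n}$ and of population quantities, then

$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}P(|h_n/\hat h_0-1|\le\epsilon)\le P(\Gamma<0)<1.$$

(iii) For any $\epsilon_n\to0$, $ASE(h)/ASE(\hat h_0)\xrightarrow{p}1$ uniformly over $2\ell_n\le h\le\epsilon_nn^{-1/4}$.

Part (ii) says that a plug-in formula cannot match $\hat h_0$, even one that uses the true $\beta$, $f$, and $\sigma^2$ together with the whole regressor path. Part (iii) says that the two regimes are produced by second-order differences in loss. These results are asymptotic, and we make no claim about the sample size at which the regimes separate.

### 2.3 Why $\Gamma$ Can Be Negative

The estimator is a weighted mean with weights proportional to $X_s^2K((Z_s-z)/h)$. An observation with a very large $X_s^2$ unbalances the window, but it also enlarges the denominator, which limits the imbalance. This protection is stronger in a small window, and it produces the last term of (2.2).

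For the radial Epanechnikov kernel, $\nu_0=4/(3\pi)$, $g_2=|\nabla\beta|^2/(6\pi)$, and $g_3=|\nabla\beta|^2/(5\pi^2)$. Thus $\Gamma<0$ if and only if

$$\frac{I_2I_6}{I_4^2}>\frac53+\frac{10\pi}{3}\,\frac{I_2^3}{I_4^2}\,\frac{\int M\sigma^2}{\int M|\nabla\beta|^2/f}.$$

The left side is large when the regressor makes a brief, high excursion. For an ergodic regressor, the analogous ratio of sample moments would converge to a constant. For an integrated regressor it stays random, and so does the exponent.

## 3. DEPENDENT COVARIATES AND AN ENDOGENOUS REGRESSOR

Conditional independence in A1 is compatible with serial dependence and with feedback among all of the variables.

**Theorem 3.1.** Suppose that $X_0=0$ and that $(\Delta X_t,u_t,Z_t^T)^T$ is a zero-mean, stable, stationary Gaussian vector autoregression with nonsingular innovation covariance. If $E(u_tZ_t)=0$, then A1 and A2 hold on a suitable probability space. Theorems 2.1 and 2.2 therefore apply under A3–A5.

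## APPENDIX A: PROOFS OF THEOREMS 2.1 AND 2.2

### Notation and Conditioning

Put $q=n^{-2}\sum X_t^2$, $w_t=X_t^2/(nq)$, $a_t=X_tu_t/(\sqrt n\,q)$, $m_j=I_{2j}/I_2^j$, and

$$F_j=\frac1n\sum_tw_t^jf_t\quad(0\le j\le3),\qquad F_a=\frac1n\sum_ta_tf_t,\qquad F_{aa}=\frac1n\sum_ta_t^2f_t.$$

The ergodic theorem gives $n^{-1}\sum u_t^{16}\to Eu_t^{16}$ and

$$\frac1n\sum_{t\le nr}f_t(z)\to rf(z),\qquad \frac1n\sum_{t\le nr}u_t^2f_t(z)\to r\sigma^2(z)f(z).$$

The last two limits are uniform on $[0,1]\times\mathcal N$, by monotonicity in $r$ and equicontinuity in $z$. By Skorokhod's theorem, we may construct the arrays $\{(X_t,u_t,f_t)\}_{t\le n}$ so that these limits and those in A2 hold almost surely, and then draw the $Z_t$ independently from the $f_t$.

Except in the proof of Theorem 2.1(i), we fix such a realization, with the zero set of $B$ Lebesgue null. **Thus only the $Z_t$ are random**, and constants $C$ may depend on the realization. Unconditional conclusions follow by dominated convergence.

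With $\alpha=n^{1/16}$, we have

$$q\to I_2,\qquad \max_tw_t\le C,\qquad \frac1n\sum_ta_t^{16}\le C,\qquad\max_t|a_t|\le C\alpha.\tag{A.1}$$

Approximating powers of $B$ by step functions, as in Hansen (1992), gives

$$F_j\to m_jf,\qquad F_{aa}\to\sigma^2f/I_2,\qquad F_a=o(n^{-1/6})\tag{A.2}$$

uniformly on $\mathcal N$, where the last statement is (2.1). Since second derivatives are bounded, also $\nabla F_1\to\nabla f$ uniformly on $\mathcal M$.

Let $\lambda=nh^2$, $\rho=\rho(h)=nh^4+\lambda^{-1}$, and $\mathcal H=[\ell_n/2,n^{-1/5}]$. We repeatedly use

$$\rho\ge n^{-1/3},\qquad h\le\rho,\qquad h\le n^{-1/6}\rho^{1/2}.\tag{A.3}$$

For $z\in\mathcal M$, set $K_s=K((Z_s-z)/h)$, $\psi_s=K_s\{\beta(Z_s)-\beta(z)\}/h$, and $\phi_s=\psi_s-E\psi_s$. Define the following functions of $z$:

$$D_t=1+\delta_t=\frac1{\lambda F_1}\sum_{s\ne t}w_sK_s,\qquad N_t=\frac1{F_1}\sum_{s\ne t}\Big(\frac{w_s\psi_s}{\sqrt\lambda}+\frac{a_sK_s}{\lambda}\Big).$$

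Write $N_t=b_t+S_t+V_t$, where

$$b_t=EN_t,\qquad S_t=\frac1{\sqrt\lambda F_1}\sum_{s\ne t}w_s\phi_s,\qquad V_t=\frac1{\lambda F_1}\sum_{s\ne t}a_s(K_s-EK_s).$$

In sums weighted by $M_t$, these functions are evaluated at $z=Z_t$. There, $R_t=N_t/D_t$ equals $\sqrt n\{\hat\beta_{-t}-\beta(Z_t)\}$. For $\iota\in\{0,1\}$, put

$$J(h)=\frac1n\sum_tM_t(w_tR_t^2-2\iota a_tR_t).$$

This equals $(n/q)\{CV(h)-n^{-2}\sum M_tu_t^2\}$ when $\iota=1$, and $(n/q)ASE(h)$ when $\iota=0$.

Finally, let $\kappa_n=\int MF_2g_2/F_1$. For $h\le n^{-1/5}$ define

$$U(h)=\frac1\lambda\sum_{r\ne s}w_rw_sH_{rs},\qquad H_{rs}=\int\frac{M}{F_1^2}\Big(\frac1n\sum_{t\ne r,s}w_tf_t\Big)\phi_r\phi_s\,dz,$$

and set $U(h)=0$ for larger $h$.

Lemma A.6 shows that, for both values of $\iota$ and every $\eta\in(0,1)$,

$$J(h)=\kappa_n+Anh^4+\frac{\Gamma}{nh^2}+U(h)+o_p(\rho)\tag{A.4}$$

uniformly on $[(1+\eta)\ell_n,\bar h_n]$. It also shows that (A.4) holds with "$\ge$" uniformly on $(\underline h_n,\bar h_n]$. Lemmas A.4 and A.5 give

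$$E\sup_{k\le h\le2k}|U(h)|\le Ck\qquad(k\ge\ell_n/4),\tag{A.5}$$

$$n^{1/3}U(cn^{-1/3})\Rightarrow m_2G(c)\quad\text{in }C[1/L,L]\text{ for every }L>1.\tag{A.6}$$

### Proof of Theorem 2.1

By A4, $\nabla\beta$ does not vanish identically on $\{M>0\}$. Hence $\Sigma(1,1)$ and all three integrals in (2.2) are positive.

(i) Write $I_2^4\Gamma=\Pi(B)$, where $\Pi=\gamma_0I_2^3+\gamma_1I_4^2-\gamma_2I_2I_6$ and each $\gamma_i>0$. The functional $\Pi$ is continuous on $L^6[0,1]$, and every nonempty open subset of this space has positive Wiener measure.

At a small nonzero constant function, $\Pi>0$. Now take the function equal to $\sqrt R$ on an interval of length $R^{-2}$ and to $1$ elsewhere. As $R\to\infty$, it has $I_2\to1$, $I_4\to2$, and $I_6\to\infty$, so eventually $\Pi<0$. Both signs therefore have positive probability.

Choose a smooth $e$ with $e(0)=0$ and $\Pi(e)<0$. Write $B=B^\circ+\zeta e$, where $\zeta=\int e'\,dB/\int(e')^2$ is normal and independent of $B^\circ$. Given $B^\circ$, $\Pi(B)$ is a polynomial in $\zeta$ whose coefficient of $\zeta^8$ is negative. Thus $P(\Gamma=0)=0$.

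(ii) Since $\Sigma(kc,kc')=k^2\Sigma(c,c')$, we have $E\sup_{[k,2k]}|G|=Ck$. Summing over dyadic $k$ shows that $G(c)=o(c^4+c^{-2})$ almost surely as $c\to0$ or $c\to\infty$. So $\Psi$ attains its minimum when $\Gamma>0$.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer (Kim and Pollard 1990, lemma 2.6). This applies because $\operatorname{var}\{G(c)-G(c')\}\ge(c-c')^2\Sigma(1,1)$.

The functions $\Omega_z$ are continuously differentiable, with uniformly bounded supports and derivatives. Hence $G$ has a mean square derivative $G'$. This derivative is nondegenerate, since $EG(c)G'(c)=c\Sigma(1,1)>0$. For fixed $c$, the left and right difference quotients of $\Psi$ converge almost surely to $\Psi'(c)$ along a subsequence. Therefore $P(c^*=c)\le P\{\Psi'(c)=0\}=0$.

(iii) The first claim is Lemma A.1(ii). For the second, we treat the two signs separately.

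*Case $\Gamma<0$.* Fix $\eta\in(0,1)$, and let $h_j=(1+j\eta)\ell_n$ for $j=1,2$. By (A.5), $\sup_{\mathcal H}|U|=O_p(n^{-1/5})=o_p(1/\ln n)$. Since $A>0$, (A.4) gives

$$J(h_1)-\kappa_n=-\frac{|\Gamma|+o_p(1)}{nh_1^2},\qquad \inf_{h_2\le h\le\bar h_n}J(h)-\kappa_n\ge-\frac{|\Gamma|+o_p(1)}{nh_2^2}.$$

The gap between the right sides has order $1/\ln n$, whereas $\hat h$ minimizes $J$ to within $O(1/n)$. Thus $\underline h_n<\hat h<h_2$ with probability tending to one. As $\eta$ is arbitrary, $\hat h/\ell_n\xrightarrow{p}1$.

*Case $\Gamma>0$.* For $k=2^jn^{-1/3}$ we have $k/\rho(k)\le8^{-|j|}$. Hence (A.5) implies

$$E\sup\{|U(h)|/\rho(h):h\ge\ell_n/2,\ n^{1/3}h\notin[1/L,L]\}\le CL^{-3}.$$

Now use the one-sided form of (A.4). With probability at least $1-CL^{-3}-o(1)$, every admissible $h$ with $n^{1/3}h\notin[1/L,L]$ satisfies

$$J(h)-\kappa_n\ge\tfrac12\min(A,\Gamma)\rho\ge\tfrac12\min(A,\Gamma)L^2n^{-1/3}.$$

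Since $J(n^{-1/3})-\kappa_n=O_p(n^{-1/3})$, the sequence $\ln(n^{1/3}\hat h)$ is tight.

By (A.4) and (A.6), $\Psi_n(c)=n^{1/3}\{J(cn^{-1/3})-\kappa_n\}$ converges weakly to $\Psi$, uniformly on compact sets. Tight approximate minimizers of such a sequence converge in law to the unique minimizer of its continuous limit (Kim and Pollard 1990, theorem 2.7). Thus $n^{1/3}\hat h\Rightarrow c^*$. Integrating over the realization completes the proof. ∎

### Proof of Theorem 2.2

The preceding proof also applies with $\iota=0$. If $\Gamma<0$, both bandwidths are therefore asymptotic to $\ell_n$. If $\Gamma>0$, the two versions of $\Psi_n$ differ by $o_p(1)$ on compact sets, because $\kappa_n$ and $U$ do not depend on $\iota$. Their sum, with separate arguments, converges to $\Psi(c)+\Psi(c')$. Hence $n^{1/3}(\hat h,\hat h_0)\Rightarrow(c^*,c^*)$, which proves (i).

After conditioning, $h_n$ is nonrandom. When $\Gamma>0$, the distribution function of $\ln(n^{1/3}\hat h_0)$ converges uniformly to a continuous limit. This proves (ii).

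For (iii), both forms of (A.4), together with (A.5), give $J=\kappa_n+o_p(1)$ at $\hat h_0$ and uniformly on the stated range. Finally, $\kappa_n\to m_2\int Mg_2>0$. ∎

### Lemmas

Enlarging $\bar h_n$ only strengthens the lemmas, so we assume $\bar h_n\ge n^{-1/5}$. Part (ii) of the first lemma is a version, for nonidentical distributions, of the law for the largest nearest-neighbor link (Penrose 1999).

**Lemma A.1.** (i) If $x>0$ and $0<y<x^2$, there is an $\epsilon_0>0$ such that, for large $n$, all $t$, and all $z\in\mathcal M$,

$$P\Big\{\inf_{x\ell_n\le h\le\bar h_n}D_t(z)<\epsilon_0\Big\}\le n^{-y}.$$

(ii) $\underline h_n/\ell_n\xrightarrow{p}1$.

*Proof.* (i) Choose $\theta\in(0,1)$ with $\theta^4x^2>y$. The zero set of $B$ is null, the $f_s$ are bounded, and $F_0\to f$. Hence there is a $\underline w>0$ such that, for large $n$,

$$\sum_{s\ne t:\,w_s\ge\underline w}f_s\ge\theta nf_*$$

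within distance $\bar h_n$ of $\mathcal M$.

For $h_j=x\ell_n\theta^{-j}\le\bar h_n$, $j\ge0$, let $\xi_j$ count the indices in this sum with $|Z_s-z|\le\theta h_j$. Then

$$E\xi_j\ge\theta^3\omega f_*nh_j^2=\theta^{3-2j}x^2\ln n.$$

Chernoff's inequality gives a $\gamma>0$, depending only on $\theta$, with $P(\xi_j\le\gamma E\xi_j)\le\exp(-\theta E\xi_j)$. For large $n$, these probabilities sum to at most $n^{-y}$. Outside the corresponding events, for $h_j\le h\le h_j/\theta$,

$$D_t(z)\ge\underline w\,\gamma\theta^5\omega f_*\min_{|v|\le\theta}K(v)\big/\sup F_1.$$

(ii) Taking $1<y<x^2$ in (i) and summing over $t$ shows that $P(\underline h_n\le x\ell_n)\to1$ for $x>1$.

Now let $0<x<1$ and $r=x\ell_n$. Choose a closed disc $\mathcal O\subset\{M>0\}$ on which $f<f_*/x$. For $z\in\mathcal O$ and large $n$,

$$\mu(z):=\sum_sP(|Z_s-z|\le r)\le x\ln n.$$

Let $W$ count the $Z_t\in\mathcal O$ with no other observation within distance $r$. Since $nr^4\to0$,

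$$EW=\{1+o(1)\}\,n\int_{\mathcal O}F_0e^{-\mu}\ge n^{1-x}/C.$$

Pairs of counted points more than $2r$ apart have disjoint balls, so they contribute at most $\{1+o(1)\}(EW)^2$ to $EW^2$. The remaining pairs number at most $CW$, because counted points are $r$-separated. Hence $EW^2\le\{1+o(1)\}(EW)^2$, and $P(\underline h_n\ge r)\ge P(W>0)\to1$. ∎

Given $\eta$, fix $\epsilon_0\le1/2$ so that Lemma A.1(i) holds for both $(x,y)=(1/2,1/5)$ and $(x,y)=(1+\eta,1+\eta)$. Let $\chi(x)=1/\max(x,\epsilon_0)$, and define $\tilde J$ by replacing $R_t$ in $J$ with $\tilde R_t=N_t\chi(D_t)$. Put

$$\Delta_t=\tilde R_t-S_t=(b_t+V_t)\chi(D_t)+S_t\{\chi(D_t)-1\}.$$

Then $\tilde J=Q+T$, where

$$Q=\frac1n\sum_tM_t(w_tS_t^2-2\iota a_tS_t),\qquad T=\frac1n\sum_tM_t\Phi_t,$$

and $\Phi_t=w_t(2S_t\Delta_t+\Delta_t^2)-2\iota a_t\Delta_t$.

The following bounds are uniform in $t$, $z\in\mathcal M$, and $\ell_n/2\le h\le\bar h_n$. Taylor expansion, the evenness of $K$, and (A.1)–(A.2) give

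$$E\delta_t=O(h^2),\qquad b_t=\sqrt n\,h^2\{\mathcal B(z)+o(1)\}+o(n^{-1/6}).\tag{A.7}$$

The variables $K_s$ and $\psi_s$ are bounded and vanish outside an event of probability $O(h^2)$. Rosenthal's inequality therefore gives, for every $p\ge2$,

$$\|S_t\|_p\le C_p,\qquad\|\delta_t\|_p\le C_p(\lambda^{-1/2}+h^2),\qquad\|V_t\|_p\le C_p\alpha\lambda^{-1/2}.\tag{A.8}$$

The factor $\alpha$ can be omitted for $p\le16$. On $\mathcal H$, we have $h^2\le\lambda^{-1/2}$, and $\lambda\to\infty$ uniformly.

**Lemma A.2.** Uniformly on $\mathcal H$, $E\tilde J=\kappa_n+Anh^4+\Gamma/\lambda+o(\rho)$.

*Proof.* Fix $z$ and drop the index $t$. For all $\delta\ge-1$,

$$\chi^2(1+\delta)=1-2\delta+3\delta^2+O(|\delta|^3).$$

The expansions of orders zero and one hold globally as well.

By independence, any joint cumulant of order $j\in\{3,4\}$ of $S$, $\sqrt\lambda V$, and $\sqrt\lambda\delta$ is $O(\lambda^{1-j/2})$. Because $\int vK^2(v)\,dv=0$, we have $\operatorname{cov}(\psi_s,K_s)=O(h^3)$. Hence $ES\delta$ and $ESV$ are $O(h\lambda^{-1/2})=O(n^{-1/2})$. Next,

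$$ES^2=\frac1{F_1^2(z)}\int K^2(v)\Big\{\frac{\beta(z+hv)-\beta(z)}h\Big\}^2F_2(z+hv)\,dv+O(h^2)=\frac{F_2g_2}{F_1^2}+O(h^2),$$

since the term linear in $h$ is odd in $v$. In the same way,

$$\operatorname{var}\delta=\frac{\nu_0F_2+o(1)}{\lambda F_1^2},\qquad EV^2=\frac{\nu_0F_{aa}+o(1)}{\lambda F_1^2},\qquad ES^2\delta=\frac{F_3g_3+o(1)}{\lambda F_1^3}+O(h^2).$$

The cumulant bound also gives

$$ES^2\delta^2=ES^2\operatorname{var}\delta+O(h^2+\lambda^{-2}).$$

Combining these facts with (A.3), (A.7), and (A.8), we obtain

$$ES^2\chi^2=\frac{F_2g_2}{F_1^2}+\frac1\lambda\Big(\frac{3\nu_0F_2^2g_2}{F_1^4}-\frac{2F_3g_3}{F_1^3}\Big)+o(\rho),$$

$$EV^2\chi^2=\frac{\nu_0F_{aa}}{\lambda F_1^2}+o(\rho),\qquad b^2E\chi^2=nh^4\mathcal B^2+o(\rho).$$

The cross terms are

$$bE(S+V)\chi^2=O\{\rho^{1/2}(n^{-1/2}+\lambda^{-1})\},\qquad ESV\chi^2=O(n^{-1/2}+\lambda^{-3/2}),$$

and both are $o(\rho)$. Multiply by $n^{-1}w_tMf_t$, integrate over $z$, and sum over $t$. By (A.2), this gives the stated expansion for $\iota=0$.

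It remains to show that $En^{-1}\sum M_ta_t\tilde R_t=o(\rho)$. Let $\tilde R(z)$ be the version of $\tilde R_t(z)$ that omits no observation. The two agree unless $K_t\ne0$. That event has probability $O(h^2)$ and is independent of $N_t(z)$, and on it the two differ by at most $C(1+|a_t|+|N_t(z)|)$. Thus

$$E\frac1n\sum_tM_ta_t\tilde R_t=\int MF_a\,E\tilde R(z)\,dz+O\{h^2(1+\rho^{1/2})\}.$$

The remainder is $o(\rho)$ by (A.3). The bounds (A.7) and (A.8) also hold when no observation is omitted, so $|E\tilde R|=|E\Delta|\le C\rho^{1/2}$. Since $F_a=o(\rho^{1/2})$, the integral is $o(\rho)$. ∎

**Lemma A.3.** $\sup_{\mathcal H}|T-ET|/\rho\xrightarrow{p}0$.

*Proof.* We use an $L^p$ form of the inequality of Efron and Stein (1981). If $T^{(s)}$ does not depend on $Z_s$, then for $p\ge2$,

$$\|T-ET\|_p^2\le C_p\sum_s\|T-T^{(s)}\|_p^2.\tag{A.9}$$

This follows from Burkholder's inequality, because the $s$th martingale difference of $T$ has norm at most $2\|T-T^{(s)}\|_p$.

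Let the superscript $(s)$ mean that $K_s$ and $\psi_s$ are replaced by zero, with all expectations left unchanged. Take $T^{(s)}=n^{-1}\sum_{t\ne s}M_t\Phi_t^{(s)}$. With $1_{st}=1\{|Z_s-Z_t|\le h\}$, define

$$\Lambda=1+\max_{t:M_t>0}\big(|S_t|+\sqrt\lambda|\delta_t|+\sqrt\lambda|V_t|/\alpha\big)+\max_s\frac1\lambda\sum_{t\ne s}1_{st}.$$

Each variable inside these maxima has bounded moments of every order. Hence $\|\Lambda\|_p\le C_{p,\epsilon}n^\epsilon$ for all $p$ and all $\epsilon>0$.

The replacement changes $S_t$, $D_t$, and $V_t$ by at most $C1_{st}$ times $\lambda^{-1/2}$, $\lambda^{-1}$, and $\alpha\lambda^{-1}$, respectively. The function $\chi$ is bounded and Lipschitz, with $\chi(1)=1$. Using $\lambda^{-1}\le\rho$, we get

$$|\Delta_t|\le C\alpha\Lambda^2\rho^{1/2},\qquad|\Delta_t-\Delta_t^{(s)}|\le C\alpha\Lambda\rho^{1/2}\lambda^{-1/2}1_{st}.$$

Therefore $|\Phi_t|\le C\alpha^2\Lambda^4(\rho^{1/2}+\rho)$, and $|\Phi_t-\Phi_t^{(s)}|$ obeys the same bound multiplied by $\lambda^{-1/2}1_{st}$. Summing over $t$ gives

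$$|T-T^{(s)}|\le Cn^{-1}\lambda^{1/2}\alpha^2\Lambda^5(\rho^{1/2}+\rho).$$

By (A.9), (A.3), and $h\le n^{-1/5}$,

$$\|T-ET\|_p\le C_{p,\epsilon}n^{1/8+\epsilon}h(\rho^{1/2}+\rho)\le C_{p,\epsilon}n^{-1/24+\epsilon}\rho.$$

Finally, $(T-ET)/\rho$ is Lipschitz on $\mathcal H$, with a nonrandom constant bounded by a power of $n$. Markov's inequality on a grid of polynomial size, with $p$ large, gives uniformity. ∎

**Lemma A.4.** $\sup_{\mathcal H}|Q-EQ-U|/\rho\xrightarrow{p}0$, and (A.5) holds. Moreover, $\|U(h)-U(h')\|_2\le C|h-h'|$ on $\mathcal H$.

*Proof.* Consider $h,h'\in[k,2k]\cap(0,n^{-1/5}]$, with $k\ge\ell_n/4$. Put $e_s(z)=1\{|Z_s-z|\le2k\}+k^2$. Then

$$|\phi_{s,h}|\le Ce_s,\qquad|\phi_{s,h}-\phi_{s,h'}|\le Ce_s|h-h'|/k.\tag{A.10}$$

Any positive integer power of $e_s(Z_t)$ has expectation $O(k^2)$ when either $Z_s$ or $Z_t$ is held fixed.

Write $Q=Q_1+Q_2-2\iota Q_3$, where the following sums run over distinct indices:

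$$Q_1=\frac1{n\lambda}\sum_{s,t}w_tw_s^2\Big(\frac{M\phi_s^2}{F_1^2}\Big)(Z_t),\qquad Q_2=\frac1{n\lambda}\sum_{r,s,t}w_tw_rw_s\Big(\frac{M\phi_r\phi_s}{F_1^2}\Big)(Z_t),$$

$$Q_3=\frac1{n\sqrt\lambda}\sum_{s,t}a_tw_s\Big(\frac{M\phi_s}{F_1}\Big)(Z_t).$$

Summands of $Q_1$ with no common index are independent. Hence

$$\operatorname{var}Q_1\le C(n\lambda)^{-2}(n^2k^2+n^3k^4)\le C/n.$$

Integrating out $Z_t$ in each summand of $Q_2$ gives $U$. Each summand of $Q_2-U$ has mean zero in every one of its three arguments. Summands with different index sets are therefore orthogonal, and

$$E(Q_2-U)^2\le C(n\lambda)^{-2}n^3k^4\le C/n.$$

Integrating out $Z_t$ in each summand of $Q_3$ gives

$$Q_3^0=\lambda^{-1/2}\sum_sw_s\int\frac M{F_1}\Big(F_a-\frac{a_sf_s}n\Big)\phi_s\,dz.$$

The same orthogonality yields $E(Q_3-Q_3^0)^2\le C/n$. The summands of $Q_3^0$ are independent and centered, so (A.1) and (A.2) give $\|Q_3^0\|_2\le Ckn^{-1/6}$.

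Next, (A.10) implies

$$|H_{rs}|\le Ck^2\big(1\{|Z_r-Z_s|\le4k\}+k^2\big).\tag{A.11}$$

By orthogonality, $EU^2\le C\lambda^{-2}n^2k^6\le Ck^2$. In view of (A.3), we have shown that

$$\|Q-EQ-U\|_2\le Cn^{-1/6}\rho(k),\qquad\|U\|_2\le Ck.$$

By (A.10), increments from $h$ to $h'$ satisfy the same bounds multiplied by $|h-h'|/k$. Now apply dyadic chaining. Level $j$ has at most $2^j$ increments, so it contributes at most $C2^{j/2}2^{-j}$ times the pointwise bound. The two bounds thus hold for the suprema over the block. Since $O(\ln n)$ blocks cover $\mathcal H$, the lemma follows. ∎

**Lemma A.5.** Equation (A.6) holds.

*Proof.* As in Hall (1984), the fluctuation is a degenerate quadratic form. For $h$ of order $n^{-1/3}$, the substitution $z=Z_r-hv$ gives, uniformly,

$$H_{rs}=h^2\frac{M(Z_r)}{f(Z_r)}\Omega_{Z_r}\Big(\frac{Z_s-Z_r}h\Big)+o(h^2)1\{|Z_s-Z_r|\le2h\}+O(h^4).$$

The first term is read as zero when $Z_r\notin\mathcal M$. For $h=cn^{-1/3}$ and $h'=c'n^{-1/3}$, the convergence $F_2\to m_2f$ then gives

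$$n^{2/3}EU(h)U(h')=\frac{2n^{2/3}}{n^2h^2h'^2}\sum_{r\ne s}w_r^2w_s^2\,EH_{rs}(h)H_{rs}(h')\to m_2^2\Sigma(c,c').$$

A finite linear combination of the variables $n^{1/3}U(cn^{-1/3})$ has the form $W=\sum_{r<s}W_{rs}(Z_r,Z_s)$, with each summand centered in each argument. If its variance tends to zero, there is nothing to prove. Otherwise we use the theorem of de Jong (1987): such a form in independent variables is asymptotically normal if

$$\max_r\sum_sEW_{rs}^2/EW^2\to0\quad\text{and}\quad EW^4/(EW^2)^2\to3.$$

With $k=n^{-1/3}$, (A.11) gives

$$|W_{rs}|\le C(nk)^{-1}\big(1\{|Z_r-Z_s|\le Ck\}+k^2\big).$$

Hence $\sum_sEW_{rs}^2=O(1/n)$, uniformly in $r$.

Nonzero terms in $EW^4$ correspond to multigraphs with four edges and no vertex of degree one. Two disjoint double edges contribute $3(EW^2)^2+o(1)$. Every other such graph is connected and has $j\le4$ vertices. Integrating along a spanning tree bounds their total contribution by

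$$C\sum_{j=2}^4\frac{n^jk^{2(j-1)}}{(nk)^4}=O(k^2).$$

This proves finite-dimensional convergence. The increment bound in Lemma A.4 gives tightness, and a continuous version of $G$, by Kolmogorov's criterion. ∎

**Lemma A.6.** Equation (A.4) holds uniformly on $[(1+\eta)\ell_n,\bar h_n]$, and it holds with "$\ge$" uniformly on $(\underline h_n,\bar h_n]$.

*Proof.* Lemmas A.2–A.4 give the expansion for $\tilde J$ on $\mathcal H$. We consider three ranges of $h$.

*Intermediate bandwidths.* By Lemma A.1(i), $J=\tilde J$ throughout $[(1+\eta)\ell_n,n^{-1/5}]$ with probability at least $1-n^{-\eta}$.

*Large bandwidths.* Let $n^{-1/5}\le h\le\bar h_n$. By (A.8) and the grid argument of Lemma A.3, $|S_t|+|V_t|=o_p(n^{1/20})$ and $\delta_t=o_p(1)$, uniformly in $h$ and in $t$ with $M_t>0$. Since $\sqrt n\,h^2\ge n^{1/10}$, (A.7) gives $R_t=\sqrt n\,h^2\{\mathcal B(Z_t)+o_p(1)\}$. The law of large numbers then yields $J=nh^4\{A+o_p(1)\}$. This is (A.4), because $nh^4\ge n^{1/5}$ on this range.

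*Small bandwidths.* With probability tending to one, $\underline h_n>\ell_n/2$. Since $w_tR_t^2-2\iota a_tR_t\ge-u_t^2/q$, wherever $J$ is defined we have

$$J\ge\tilde J-\frac Cn\sum_tM_t1\{D_t<\epsilon_0\}(u_t^2+\tilde R_t^2).$$

Throughout $[\ell_n/2,2\ell_n]$,

$$|\tilde R_t(z)|\le C\sum_{s\ne t}(1+|a_s|)1\{|Z_s-z|\le2\ell_n\},$$

and the right side has $L^4$ norm $O(\ln n)$. Apply the Cauchy–Schwarz inequality and Lemma A.1(i) with $(x,y)=(1/2,1/5)$. The supremum of the subtracted term over this interval has expectation $O\{n^{-1/10}(\ln n)^2\}$. This is $o(\rho)$, because $\rho$ has order $1/\ln n$ there. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

We use the familiar device of splitting white noise off a Gaussian process. The spectral density matrix of the autoregression is uniformly positive definite. It remains so after subtracting $\tau^2/(2\pi)$ from the two diagonal entries for $Z_t$, if $\tau>0$ is small. We may therefore write $Z_t=\zeta_t+\varepsilon_t$, where the $\varepsilon_t$ are iid $N(0,\tau^2I)$ and independent of the stationary Gaussian process $(\Delta X_t,u_t,\zeta_t)$.

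The latter process has geometrically decaying autocovariances and a uniformly positive definite spectral density. The maximal correlation between linear functionals of its past and future thus decays geometrically in the gap. For Gaussian processes, this correlation bounds the strong mixing coefficient (Kolmogorov and Rozanov 1960).

Let $\mathcal G$ be generated by $\{(\Delta X_t,u_t,\zeta_t)\}$, and let $f_t$ be the $N(\zeta_t,\tau^2I)$ density. Then A1 holds. The invariance principle in A2 holds with positive long-run variance, $u_t$ has all moments, and $\sigma^2(z)=Eu_t^2>0$.

It remains to check (2.1). Since $E(u_t\zeta_t)=E(u_tZ_t)=0$, the variables $u_t$ and $\zeta_t$ are independent. Hence $y_t=u_t\partial^jf_t(z)$ has mean zero for every partial derivative $\partial^j$ of order at most two, and $|y_t|\le C|u_t|$. The usual fourth-moment bound for centered, geometrically mixing sequences gives

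$$E\Big(\sum_tX_ty_t\Big)^2\le\sum_{s,t,s',t'\le n}|E(\Delta X_s\,y_t\,\Delta X_{s'}\,y_{t'})|\le Cn^2,$$

uniformly in $z$. On a disc, the supremum of a function is bounded by a constant times the sum of the $L^2$ norms of its derivatives of order at most two. The left side of (2.1) is therefore $O_p(n)$. ∎
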